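# The price of sufficient descent: a sharp cube-root law for the hybrid conjugate gradient algorithm NHC on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm NHC of Han, Zhang and Chen combines Powell's restart test with a penalty of weight $u>1$, which gives sufficient descent with constant $1-1/u$ for any line search. We determine its worst-case complexity on strictly convex quadratics with condition number at most $\kappa$. Suppose that every step is $1+\tau$ times the exact step, where $\tau>0$ and $u\tau$ is below an absolute constant. Then the worst-case number of iterations needed to reduce the objective gap by a factor $\epsilon$ is of exact order
$$\big(\sqrt\kappa+\kappa(u\tau)^{1/3}\big)\log(1/\epsilon).$$
For arbitrary strong Wolfe steps with parameter $\sigma$, small $u\sigma$ and $\epsilon\ge e^{-1/(20\sigma)}$, the same formula holds with $\sigma$ in place of $\tau$, up to a factor $\log^{1/3}(1/\sigma)$. Without the penalty, the steps with constant error $\tau$ require only $O((\sqrt\kappa+\kappa\sqrt\tau)\log(1/\epsilon))$ iterations.

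**Keywords:** Hybrid conjugate gradient algorithm, sufficient descent, Powell restart, inexact line search, lower bound.

**MSC(2010):** Primary: 65K05; Secondary: 90C60, 65F10.

## 1. Introduction

We study conjugate gradient (CG) methods for the problem
$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx, \tag{1.1}$$
where $A$ is symmetric with spectrum in $[1/\kappa,1]$. After translation and scaling, this covers all strictly convex quadratics with condition number at most $\kappa$. Writing $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, a CG method sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$
We describe the step length by its relative error $\tau_k$:
$$\alpha_k=(1+\tau_k)\frac{-g_k^Td_k}{d_k^TAd_k},\qquad\text{equivalently}\qquad g_{k+1}^Td_k=-\tau_k\,g_k^Td_k. \tag{1.3}$$
For (1.1), the strong Wolfe conditions with parameters $0<\delta<\sigma<1$ say exactly that $\tau_k\le1-2\delta$ and $|\tau_k|\le\sigma$.

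Many modifications of the Fletcher–Reeves [6] and Dai–Yuan [3] parameters are designed to give sufficient descent regardless of the line search. Wei et al. [17] achieved this in the VFR method by adding a multiple of $|g_k^Td_{k-1}|$ to the denominator, and Dai and Wen [4] used the same device. Han et al. [10] inserted a one-sided version into the N method of Jian et al. [12], obtaining
$$\beta_k^{NHC}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}(g_k^Tg_{k-1})^+}{\max\{\|g_{k-1}\|^2+u(g_k^Td_{k-1})^+,\ d_{k-1}^Ty_{k-1}\}}, \tag{1.4}$$
where $t^+=\max\{0,t\}$. The choice $u=0$ gives the N method. Their Algorithm NHC uses (1.4) with $u>1$ and the restart test of Powell [16]. They proved that, for any line search,
$$g_k^Td_k\le-\Big(1-\frac1u\Big)\|g_k\|^2,\qquad 0\le\beta_k\le\frac{g_k^Td_k}{g_{k-1}^Td_{k-1}}. \tag{1.5}$$
They deduced global convergence under the Wolfe conditions, without a rate, and attributed the numerical advantage of NHC over N to sufficient descent.

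With exact steps, the algorithm is linear CG and needs $O(\sqrt\kappa\log(1/\epsilon))$ iterations on (1.1). Departures from this ideal case have long been studied. Crowder and Wolfe [2] showed that a nonstandard first direction can leave only linear convergence. Lenard [15] gave conditions on line search errors under which periodically restarted methods keep $n$-step quadratic convergence. Golub and Ye [8] obtained rates for inexactly preconditioned CG from local orthogonality. Forsythe [7] and, recently, Colbrook et al. [1] analyzed exact CG with a fixed restart length. For general strongly convex functions, Das Gupta et al. [5] obtained worst-case bounds with exact steps, and Karimi and Vavasis [14] recovered the order $\sqrt\kappa$ by switching to accelerated gradient steps. We know of no published result giving the joint dependence on $\kappa$ and on the line search error for a method with Powell's test.

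Here we find this dependence for Algorithm NHC. With $\tau_k\equiv\tau>0$ and small $u\tau$, its worst-case order is $\sqrt\kappa+\kappa(u\tau)^{1/3}$. This identifies the best rate that can be added to the theory of [10] in this setting. It also gives the cost of moving the constant in (1.5) towards $1$.

The exponent has a simple explanation. The penalty adds about $u\tau$ per iteration to an orthogonality defect. A cycle of $s$ iterations with the usual relative progress $s^2/\kappa$ can magnify this defect by $s^2$ in Powell's test. A premature restart therefore becomes possible when $u\tau s^3\approx1$. The main difficulty is to make this happen in every cycle on one fixed quadratic.

Section 2 states the algorithm and a recurrence for the defect. Section 3 constructs the slow example, and Section 4 proves the matching upper bound. Section 5 compares NHC with related methods, and Section 6 concludes.

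## 2. The algorithm and its orthogonality defect

This section fixes the model. We work in exact arithmetic and number the iterates from $0$. As in the convergence theory of [10], only the accepted steps matter, so the trial steps of the line search are not modelled.

**Algorithm NHC** (with parameter $u\ge0$)

**Step 1:** Given $x_0$, put $d_0=-g_0$ and $k=0$.

**Step 2:** Stop if $g_k=0$. Otherwise take a step (1.3) to obtain $x_{k+1}$.

**Step 3:** If $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, put $\beta_{k+1}=0$. Otherwise put $\beta_{k+1}=\beta_{k+1}^{NHC}$.

**Step 4:** Form $d_{k+1}$ by (1.2), increase $k$ by one and go to Step 2.

We call $k$ a *restart index* if $k=0$ or the test in Step 3 sets $\beta_k=0$. All other indices are *regular*.

Write $f_k=f(x_k)$. Let $K_u(\kappa,\tau,\epsilon)$ be the supremum of $\min\{k:f_k\le\epsilon f_0\}$ over all dimensions, all problems (1.1) and all $x_0$, when $\tau_k\equiv\tau$. Let $K_u^W(\kappa,\sigma,\epsilon)$ be the same supremum when arbitrary strong Wolfe steps are allowed. Our bounds on $K_u^W$ hold for every $\delta\in(0,\sigma)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

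Put
$$G_k=\|g_k\|^2,\qquad m_k=-g_k^Td_k,\qquad r_k=\frac{d_k^Ty_k}{G_k}=\frac{(1+\tau_k)m_k}{G_k},$$
and, for $k\ge1$,
$$\rho_k=\sqrt{\frac{G_k}{G_{k-1}}},\qquad\lambda_k=\frac{\beta_k}{\rho_k^2},\qquad I_k=\frac{g_k^Tg_{k-1}}{\alpha_{k-1}G_{k-1}}.$$
The quantity $I_k$ is the orthogonality defect.

**Lemma 2.1.** *Any iteration (1.2) on (1.1) with positive steps and nonzero gradients satisfies*
$$I_{k+1}=H_k+\frac{1-r_k}{\alpha_k},\qquad H_k:=\lambda_k\Big[I_k-(1-\lambda_kr_{k-1})\frac{\rho_k^2}{\alpha_{k-1}}\Big],\qquad H_0:=0. \tag{2.1}$$

*Proof.* From $y_k=\alpha_kAd_k$ and $g_k=-d_k+\beta_kd_{k-1}$ we get
$$g_{k+1}^Tg_k=(1-r_k)G_k+\frac{\alpha_k\beta_k}{\alpha_{k-1}}d_k^Ty_{k-1},$$
where the last term is absent for $k=0$. Also
$$d_k^Ty_{k-1}=g_k^Tg_{k-1}-(1-\lambda_kr_{k-1})G_k.$$
Substitute and divide by $\alpha_kG_k$. □

The computation uses symmetry of the inner product but not its positivity. We need this observation in the next section.

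## 3. A lower bound

In this section we construct a quadratic on which the algorithm repeats one slow cycle forever.

**Theorem 3.1.** *There is an absolute constant $\omega_0\in(0,1/3]$ with the following property. Let $u>1$, $0<u\tau\le\omega_0$ and $\kappa\ge C(u\tau)^{-2/3}$. Then there are an integer $s$ of exact order $(u\tau)^{-1/3}$, a problem (1.1) in dimension $2s$, and $x_0\ne0$ such that Algorithm NHC with $\tau_k\equiv\tau$ restarts exactly at the multiples of $s$ and*
$$f_{js}=h^{2j}f_0\quad(j\ge0),\qquad\text{where}\quad \max\{0.9,\ 1-Cs^2/\kappa\}\le h<1.$$

We prescribe the coefficients of a cycle first and find the matrix afterwards. For exact CG, this inverse use of orthogonal polynomials goes back to Hestenes and Stiefel [11], and repeating restart cycles appear in Forsythe [7]. Our gradients are not orthogonal, so the existence of the matrix needs a separate positivity argument.

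### 3.1. The prescribed cycle

Let $\omega=u\tau$ and let $M\ge3$ be an integer. Define $R>0$ and $s$ by
$$28\,\omega MR^2=1,\qquad s=M+2. \tag{3.1}$$
Prescribe $\alpha_0,\dots,\alpha_{s-1}$ and $\beta_1,\dots,\beta_{s-1}$ by
$$\alpha_0=R,\qquad\beta_1=2R,\qquad\alpha_M=R+\tfrac12,\qquad\beta_{M+1}=3R,$$
with all the others equal to $1$. Define polynomials by
$$P_0=D_0=1,\qquad P_{k+1}(t)=P_k(t)-\alpha_ktD_k(t),\qquad D_k=P_k+\beta_kD_{k-1},$$
and write $P=P_s$. With these coefficients, (1.2) gives $g_k=P_k(A)g_0$ and $d_k=-D_k(A)g_0$.

Put $\Pi_k=\beta_1\cdots\beta_k$, with $\Pi_0=1$, and $q_k=1/(\alpha_k\Pi_k)$. Then
$$\frac{tP_k}{\Pi_k}=q_k(P_k-P_{k+1})-q_{k-1}(P_{k-1}-P_k),\qquad 0\le k<s, \tag{3.2}$$
where the last term is absent for $k=0$.

Next we prescribe the inner products that make the algorithm choose these coefficients. Let
$$N_0=\mu_0=1,\qquad N_k=N_{k-1}+\omega\mu_{k-1},\qquad\mu_k=N_k-\tau\mu_{k-1},$$
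and set $G_k=\Pi_kN_k$ and $m_k=\Pi_k\mu_k$ for $k<s$. Since $\omega>\tau$, we have
$$1\le\mu_k\le N_k\le(1+\omega)^k,\qquad\beta_k=\frac{G_k}{G_{k-1}+u\tau m_{k-1}}. \tag{3.3}$$
The polynomials $P_k^2$ and $P_{k+1}D_k$ have degrees $2k$ and $2k+1$. Hence there is a unique linear functional $\mathcal L$ on polynomials of degree less than $2s$ such that
$$\mathcal L(P_k^2)=G_k,\qquad\mathcal L(P_{k+1}D_k)=-\tau m_k,\qquad0\le k<s. \tag{3.4}$$
It follows that $\mathcal L(P_kD_k)=m_k$.

Put $Z_0=0$ and $Z_k=q_{k-1}\mathcal L(P_kP_{k-1})$. The proof of Lemma 2.1 applies to the form $(p,\tilde p)\mapsto\mathcal L(p\tilde p)$, because for $k<s$ it involves only degrees less than $2s$. In that notation $Z_k=N_{k-1}I_k$, $\lambda_k=N_{k-1}/N_k$ and $r_k=(1+\tau)\mu_k/N_k$. Multiplying (2.1) by $N_k$ gives
$$Z_1=-\frac\tau R,\qquad Z_{k+1}-Z_k=-(\mu_k-\mu_{k-1})\Big(\frac{\beta_k}{\alpha_{k-1}}+\frac\tau{\alpha_k}\Big),\quad1\le k<s. \tag{3.5}$$

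Our aim is to represent $\mathcal L$ by positive weights at the roots of $P^2=h^2$. If these roots are the eigenvalues of $A$, a whole cycle multiplies every eigencomponent by $\pm h$.

### 3.2. A formula for the weights

For real $z$, define $\varphi_k=\varphi_k(z)$ and $J_k=J_k(z)$ backwards by
$$\varphi_s=0,\quad J_{s-1}=1,\quad\varphi_k=\varphi_{k+1}+\frac{J_k}{q_k}\ \ (k\ge0),\quad J_{k-1}=J_k-\frac{z\varphi_k}{\Pi_k}\ \ (k\ge1). \tag{3.6}$$

**Lemma 3.2.** *We have*
$$P(z)=J_0-z\varphi_0,\qquad P'(z)=-\sum_{k=0}^{s-1}\frac{P_k(z)\varphi_k}{\Pi_k}. \tag{3.7}$$
*Moreover, with $\mathcal L$ acting in the variable $t$,*
$$-\mathcal L\Big(\frac{P(t)^2-P(z)^2}{t-z}\Big)=P(z)\varphi_0+E(z), \tag{3.8}$$
*where*
$$E(z)=\sum_{k=1}^{s-1}(N_k-N_{k-1})q_{k-1}\varphi_{k-1}\varphi_k+\sum_{k=0}^{s-1}(Z_{k+1}-Z_k)\frac{\varphi_k^2}{\Pi_k}.$$

*Proof.* Put $V_0=J_0-z\varphi_0$ and $V_{k+1}(t)=q_k(P_{k+1}(t)\varphi_k-P_k(t)\varphi_{k+1})$. Then $V_s=P$, and (3.2) and (3.6) give
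$$V_{k+1}-V_k=-(t-z)P_k\varphi_k/\Pi_k.$$
Summation over $k$ proves (3.7). Summing $V_{k+1}^2-V_k^2$ instead shows that the left side of (3.8) equals
$$\sum_{k=0}^{s-1}\frac{\varphi_k}{\Pi_k}\,\mathcal L\big(P_k(V_k+V_{k+1})\big).$$
Here $\mathcal L(P_0V_0)=P(z)$, while
$$\mathcal L(P_kV_{k+1})=Z_{k+1}\varphi_k-q_kG_k\varphi_{k+1},\qquad\mathcal L(P_kV_k)=q_{k-1}G_k\varphi_{k-1}-Z_k\varphi_k\quad(k\ge1).$$
Collecting terms gives (3.8). □

Let $\Omega=\{z\in\mathbb R:|P(z)|\le1\}$. The next lemma shows that the defect is large enough to trigger the restart but small enough to keep the weights positive.

**Lemma 3.3.** *There is an absolute constant $a\in(0,1/3]$ such that the following statements hold whenever $1/a\le M\le aR$.*

(a) *$-0.2G_k<\mathcal L(P_kP_{k-1})<0$ for $1\le k<s$, and $\mathcal L(P_sP_{s-1})<-0.2$.*

(b) *$\Omega\subset[0,5]$, and $|E(z)|<\frac23|\varphi_0(z)|$ for all $z\in\Omega$.*

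*Proof.* It suffices to prove that the statements eventually hold along every sequence of parameters with $M\to\infty$ and $M/R\to0$. The symbols $o$ and $O$ refer to such a sequence and are uniform in $k$. By (3.1), $s\omega\to0$, and so $\tau\to0$.

By (3.3), $N_k-N_{k-1}=(1+o(1))\omega$. Also $\mu_1-\mu_0=\omega-\tau$, and
$$\mu_k-\mu_{k-1}=\omega\mu_{k-1}-\tau(\mu_{k-1}-\mu_{k-2}),\qquad k\ge2.$$
Induction gives $0<\mu_k-\mu_{k-1}\le\omega\mu_{k-1}$. Hence $\mu_k-\mu_{k-1}=(1+o(1))\omega$ for $k\ge2$.

The ratios $\beta_k/\alpha_{k-1}$ lie in $[1,3]$ and equal $1$ for $2\le k\le M$. Thus (3.5) yields
$$0>Z_1>\dots>Z_s=-(1+o(1))\omega M.$$
For $1\le k<s$ we obtain
$$\frac{|\mathcal L(P_kP_{k-1})|}{G_k}=\frac{|Z_k|\alpha_{k-1}}{\beta_kN_k}=o(1).$$
On the other hand, $\mathcal L(P_sP_{s-1})=6R^2Z_s\to-6/28<-0.2$. This proves (a).

For (b), put $\xi=1-z/2$ and $v=1-\xi^2=z(4-z)/4$. The first steps of (3.6) give
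$$\varphi_{M+1}=6R^2,\qquad J_M=1-z,\qquad\varphi_M=2R^2(4-z)+R(1-z).$$
Set $Y_M=4R$. Substitution in (3.6) shows that, for $1\le k\le M$, the solution is given by
$$J_{k-1}=\xi J_k-vY_k,\qquad Y_{k-1}=J_k+\xi Y_k,\qquad\varphi_k=R\big((1+\xi)Y_k+J_k\big), \tag{3.9}$$
and that $\varphi_0=R(1+\xi)Y_0$. Consequently,
$$J_0-P(z)=z\varphi_0=2RvY_0,\qquad J_k^2+vY_k^2=Q:=(1-z)^2+16R^2v\quad(0\le k\le M). \tag{3.10}$$

We first locate $\Omega$. For $z<0$, the defining recurrences give $P(z)>1$. Suppose that $z\in\Omega$, $z>4$ and $R^2|v|\ge1$. By (3.9), the numbers $(-1)^{M-k+1}J_k$ and $(-1)^{M-k}Y_k$ are positive and increase as $k$ decreases. Thus $|Y_0|\ge4R$. By (3.10),
$$2R|v||Y_0|\le1+|J_0|\le z+\sqrt{|v|}\,|Y_0|\le z+R|v||Y_0|.$$
Hence $4R^2|v|\le z$, that is, $R^2(z-4)\le1$. The last inequality also holds if $z>4$ and $R^2|v|<1$. So every $z\in\Omega$ satisfies $0\le z\le5$ and $R^2v\ge-2$.

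Now we estimate $E$ on $\Omega$. Put $\Phi=\max_{0\le k\le M}|\varphi_k|$. The terms with $k=0,1$ are $O(\omega\Phi^2/R)$. Those with $k=M+1$ are $O(\omega R^2)=o(1)$. The remaining terms sum to
$$\frac\omega{2R}\sum_{k=2}^M\varphi_k(\varphi_{k-1}-\varphi_k)+o\Big(\frac{\omega M\Phi^2}R\Big).$$
Since $\varphi_{k-1}-\varphi_k=2RJ_{k-1}$ in this range, the first expression equals
$$\frac\omega{4R}(\varphi_1^2-\varphi_M^2)-\omega R\sum_{k=1}^{M-1}J_k^2.$$
Using (3.1), we conclude that
$$|E|\le\frac{\max_{k\le M}J_k^2}{28R}+o\Big(\frac{\Phi^2}{R^3}+1\Big). \tag{3.11}$$

Suppose that the inequality in (b) fails at points $z\in\Omega$ along a subsequence. After passing to a further subsequence, one of three cases occurs.

(i) $R^2v\to+\infty$. Then $0<z<4$, $0<v\le1$ and $J_k^2\le Q=(16+o(1))R^2v$. By (3.10),
$$vY_0^2=\frac{(J_0-P(z))^2}{4R^2v}=O(1).$$
Therefore $J_0^2=(1+o(1))Q$, and
$$|\varphi_0|=(4+o(1))R\sqrt v/z\to\infty.$$
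The Cauchy–Schwarz inequality gives $\Phi^2\le R^2\big(1+(1+\xi)^2/v\big)Q=4R^2Q/z$. Hence $\Phi^2/R^3=O(|\varphi_0|)$, and (3.11) yields
$$|E|/|\varphi_0|\le z\sqrt v/7+o(1)\le4/7+o(1).$$

(ii) $R^2v$ is bounded and $z\to0$. In the variables $(J_k,Y_k/R)$, each step of (3.9) has matrix $\mathrm{Id}+O(1/R)$. Since $M/R\to0$, we have $J_k=1+o(1)$ and $Y_k=(4+o(1))R$. Thus $\varphi_0=(8+o(1))R^2$ and $\Phi=O(R^2)$, so $E=o(R)$.

(iii) $R^2v$ is bounded and $z\to4$. The step matrix is now $-\mathrm{Id}+O(1/R)$, so $|J_k|=3+o(1)$ and $Y_k=O(R)$. Since $1+\xi=O(R^{-2})$, we get $\Phi=O(R)$ and $E=o(1)$. However, $|\varphi_0|=|J_0-P(z)|/z\ge\frac12-o(1)$.

Each case contradicts the supposed failure. □

### 3.3. Proof of Theorem 3.1

Take $M=\lfloor(a^2/(28\omega))^{1/3}\rfloor$. Then $M^2/R^2=28\omega M^3\le a^2$, and $M\ge1/a$ if $\omega_0$ is small. So Lemma 3.3 applies, and both $R$ and $s$ have exact order $\omega^{-1/3}$. Choose the constant in the hypothesis so that $\kappa\ge800R^2$, and put
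$$h=1-80R^2/\kappa\in[0.9,1).$$

*The eigenvalues.* By (3.2), $P$ is a multiple of the characteristic polynomial of an irreducible symmetric tridiagonal matrix. It therefore has $s$ simple real zeros. At such a zero, (3.6) and (3.7) give $\varphi_k=\varphi_0P_k(z)$ with $\varphi_0\ne0$, and hence
$$\varphi_0P'=-\varphi_0^2\sum_kP_k^2/\Pi_k<0.$$
Thus $\varphi_0$ vanishes between any two consecutive zeros of $P$. By Lemma 3.3(b), it does not vanish on $\Omega$. The zeros of $P$ therefore lie in $s$ different components of $\Omega$, and $|P|>1$ at all $s-1$ critical points of $P$.

Each of these components contains two solutions of $|P|=h$, and $\varphi_0P'<0$ throughout it. So $P^2-h^2$ has $2s$ simple roots $z_1<\dots<z_{2s}$, all in $(0,5]$.

At $z=0$, (3.9) gives $J_k=1$ and $Y_k=4R+M-k$. By (3.7),
$$|P'(0)|\le10R^2+5MR+1\le16R^2.$$
Write $P(z)=\prod_i(1-z/t_i)$, where $t_i>z_1$. Then $h=P(z_1)\ge1-z_1|P'(0)|$, so $z_1\ge5/\kappa$. Hence $z_{2s}/z_1\le\kappa$.

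*The starting point.* Lagrange interpolation gives $\mathcal L(p)=\sum_jw_jp(z_j)$ for $\deg p<2s$. By (3.8),
$$w_j=-\frac{\varphi_0(z_j)}{2P'(z_j)}\Big(1+\frac{E(z_j)}{P(z_j)\varphi_0(z_j)}\Big).$$
These weights are positive, by Lemma 3.3(b) and $|P(z_j)|=h>2/3$. Take
$$A=\operatorname{diag}(z_j),\qquad g_0=(\sqrt{w_j})_j,\qquad x_0=A^{-1}g_0.$$
Then $\mathcal L(p)=g_0^Tp(A)g_0$. Dividing $A$ by $z_{2s}$ would give the normalization in (1.1) without changing the iterates.

*The run.* We check by induction that the algorithm chooses the prescribed coefficients. By (3.4), the prescribed $\alpha_k$ satisfies (1.3) with error $\tau$. For $1\le k<s$, Lemma 3.3(a) shows that $k$ is regular and that the numerator of (1.4) is $G_k$. Since $m_{k-1}\le G_{k-1}$ and $u>1$, the denominator is $G_{k-1}+u\tau m_{k-1}$. By (3.3), the quotient is the prescribed $\beta_k$.

After $s$ steps we have $x_s=hSx_0$, where $S$ is diagonal with entries $\pm1$. In particular $\|g_s\|^2=h^2<1$, whereas $|g_s^Tg_{s-1}|>0.2$. So $s$ is a restart index. The algorithm commutes with the map $x\mapsto hSx$, and the cycle repeats forever. □

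**Corollary 3.4.** *If $u>1$, $0<u\tau\le\omega_0$, $\kappa\ge2$ and $0<\epsilon\le1/2$, then*
$$K_u(\kappa,\tau,\epsilon)\ge c\big(\sqrt\kappa+\kappa(u\tau)^{1/3}\big)\log(1/\epsilon).$$

*Proof.* We use the sharpness of the Chebyshev bound [9]. For each $k$ there are a problem (1.1) and $x_0\ne0$ such that
$$f(p(A)x_0)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}f(x_0)$$
for every polynomial $p$ of degree at most $k$ with $p(0)=1$. The iterate $x_k$ has this form, so $K_u\ge c\sqrt\kappa\log(1/\epsilon)$. This suffices when $\kappa<C(u\tau)^{-2/3}$.

Otherwise Theorem 3.1 applies. It gives $f_{js}>\epsilon f_0$ for all integers $j$ below $\log(1/\epsilon)/(2\log(1/h))$, a number that exceeds $3$. Since $f_k$ decreases, $K_u\ge c(\kappa/s)\log(1/\epsilon)$. Combining the two bounds proves the claim. □

## 4. Convergence analysis

We now show that the example has the worst possible order. Two settings are treated together.

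**Assumption 4.1.** One of the following holds.

- **(A):** $u\ge0$ and $\tau_k\equiv\tau\in(0,1/2]$. We then put $\sigma=\tau$ and $\omega=u\tau$.
- **(B):** $u\ge1$ and $|\tau_k|\le\sigma$, where $0<\sigma\le1/2$. We then put $\omega=\sigma(u+\log(1/\sigma))$.

Let
$$\Delta_k=f_k-f_{k+1}=\tfrac12(1-\tau_k)\alpha_km_k,\qquad\theta_k=\frac{\beta_km_{k-1}}{m_k},\qquad\chi_k=\frac{(g_k^Tg_{k-1})^+}{\sqrt{G_kG_{k-1}}},$$
with $\theta_0=0$ and $\tau_{-1}=\tau_0$. Only indices with $g_k\ne0$ are considered.

**Lemma 4.2.** *Under Assumption 4.1, we have $m_k>0$, $0\le\theta_k\le1$, and*
$$G_k=(1+\theta_k\tau_{k-1})m_k,\qquad|1-r_k|\le4\sigma,\qquad\alpha_kG_k\le6\Delta_k. \tag{4.1}$$
*At a restart index, $G_k\le12\Delta_k$ and $H_k=0$. At a regular index,*
$$\alpha_{k-1}\ge\tfrac13,\quad|I_k|\le1,\quad\max\{G_{k-1},G_k\}\le30\Delta_{k-1},\quad\theta_k\ge(1-\chi_k)^2e^{-12\omega}, \tag{4.2}$$
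$$H_k=\lambda_k(I_k-\rho_kI_k^+-\nu_k),\qquad0\le\lambda_k\le1,\quad0\le\nu_k\le30\omega. \tag{4.3}$$
*In case (A), we always have $I_k\le0$ and $H_k\le0$, and $0\le r_k-1\le6\omega$ at regular indices.*

*Proof.* By (1.4), both $\lambda_k$ and $\zeta_k:=\lambda_kr_{k-1}$ lie in $[0,1]$. The relation $m_k=G_k-\beta_k\tau_{k-1}m_{k-1}$ gives, inductively, $m_k>0$, the first identity in (4.1), and
$$\theta_k=\frac{\zeta_k}{1+\tau_{k-1}(1-\zeta_k)}\in[\zeta_k^2,1],\qquad r_k=\frac{1+\tau_k}{1+\theta_k\tau_{k-1}}.$$
The bound $\theta_k\le1$ is the second inequality of (1.5). The rest of (4.1) follows. At a restart, $\alpha_k\ge1/2$, so $G_k\le12\Delta_k$.

Let $k$ be regular. Since the restart test fails and $\|A\|\le1$,
$$G_{k-1}+0.6G_k\le\|y_{k-1}\|^2\le\alpha_{k-1}d_{k-1}^Ty_{k-1}\le3\alpha_{k-1}G_{k-1}\le18\Delta_{k-1}.$$
This gives $\rho_k^2/\alpha_{k-1}\le5$. Together with $|I_k|<0.2\rho_k^2/\alpha_{k-1}$, it proves the first three bounds in (4.2).

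By (1.4), $\zeta_k=(1-\chi_k)\eta_k$, where
$$\eta_k=\min\Big\{1,\ \frac{r_{k-1}}{1+u\tau_{k-1}^+m_{k-1}/G_{k-1}}\Big\}.$$
In case (A), $r_{k-1}\ge1$ and $m_{k-1}\le G_{k-1}$, so $1/\eta_k\le1+\omega$. In case (B), $1/\eta_k\le(1+4\sigma)(1+2u\sigma)$. In both cases $\eta_k\ge e^{-6\omega}$, which completes (4.2).

Since $\chi_k\rho_k^2/\alpha_{k-1}=\rho_kI_k^+$, equation (4.3) follows from (2.1) with $\nu_k=(1-\chi_k)(1-\eta_k)\rho_k^2/\alpha_{k-1}$.

In case (A), $r_k\ge1$, so (2.1) gives $I_k\le0$ and $H_k\le0$ by induction. Then $\chi_k=0$, and $r_k-1\le\tau(1-\theta_k)\le6\omega$ at regular indices. □

Next we bound $T_k=\|d_k\|^2/m_k^2$, the quantity used in the global convergence proofs of [3, 10]. The argument is an inexact version of the Euclidean error identities of [11].

**Lemma 4.3.** *In case (A), $f_kT_k\le2\kappa$ for all $k$. In case (B), this holds as long as $\sigma\log(f_0/f_k)\le1/20$.*

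*Proof.* Put $p_k=d_k/m_k$, so that $p_k=\theta_kp_{k-1}-g_k/m_k$. Then
$$T_k=\theta_k^2T_{k-1}+\frac{1-\theta_k\tau_{k-1}}{m_k}, \tag{4.4}$$
$$-p_k^Tx_k=\theta_k\Big(-p_{k-1}^Tx_{k-1}-\frac{2\Delta_{k-1}T_{k-1}}{1-\tau_{k-1}}\Big)+\frac{2f_k}{m_k}.$$
For $\gamma>0$, let $X_k=2f_kT_k$ and $W_k=-p_k^Tx_k-\gamma X_k$. Using $\theta_k^2\le\theta_k$, we obtain
$$W_k\ge\theta_kW_{k-1}+2\theta_k\Delta_{k-1}T_{k-1}\Big(\gamma-\frac1{1-\tau_{k-1}}\Big)+\frac{2f_k}{m_k}\big(1-\gamma(1-\theta_k\tau_{k-1})\big). \tag{4.5}$$
Also $\|x_k\|^2\le2\kappa f_k$, so
$$\gamma X_k\le\sqrt{\kappa X_k}-W_k. \tag{4.6}$$

In case (A), take $\gamma=1/(1-\tau)$. Since $G_k\ge2f_k/\kappa$, we have $2f_k/m_k\le3\kappa/2$. Hence (4.5) gives
$$W_k\ge\theta_kW_{k-1}-(1-\theta_k)\tfrac32\kappa.$$
Thus $W_k\ge-3\kappa/2$ for all $k$, and (4.6) gives $X_k\le4\kappa$.

In case (B), take $\gamma=1/(1+\sigma)\ge2/3$. The last term of (4.5) is nonnegative, and the middle term is at least $-3\sigma X_{k-1}\log(f_{k-1}/f_k)$. If $X_j\le4\kappa$ for all $j<k$, then
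$$W_k\ge-12\sigma\kappa\log(f_0/f_k)\ge-0.6\kappa.$$
Now (4.6) gives $X_k\le4\kappa$, completing the induction. □

**Theorem 4.4.** *Let Assumption 4.1 hold with $\omega\le1$, and let $0<\epsilon\le1/2$. In case (B), assume also that $\epsilon\ge e^{-1/(20\sigma)}$. Then Algorithm NHC reaches $f_k\le\epsilon f_0$ on (1.1) within*
$$C\big(\sqrt\kappa+\kappa\sqrt\sigma+\kappa\omega^{1/3}\big)\log(1/\epsilon)$$
*iterations.*

*Proof.* Let $\ell=\lfloor\min\{\sqrt\kappa,\sigma^{-1/2},\omega^{-1/3}\}\rfloor\ge1$. Consider a block of indices $k_0,\dots,k_0+6\ell$ on which $f_k>\epsilon f_0$. We claim that
$$f_{k_0+6\ell}\le(1-b\ell^2/\kappa)f_{k_0} \tag{4.7}$$
for a small absolute constant $b\in(0,1/30]$. This bounds the number of iterations by $C(\kappa/\ell)\log(1/\epsilon)$, as required.

Suppose that (4.7) fails, and scale the iterates so that $f_{k_0}=\kappa$. Then $f_k\ge\kappa/2$ in the block. By Lemma 4.3, within the block we have
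$$\sum\Delta_k\le b\ell^2,\qquad G_k\ge1,\qquad T_k\le4. \tag{4.8}$$
The constants below do not depend on $b$. We reach a contradiction in three parts.

(i) *Positive defects decay.* In case (A) there are none. In case (B), let $i,\dots,j$ be regular indices in the block, with $i>k_0$. By (4.2) and (4.8), $1\le G_k\le\ell^2$ for $i-1\le k\le j$. Equations (2.1) and (4.3) give
$$I_{k+1}^+\le(1-\rho_k)^+I_k^++12\sigma\le e^{-\rho_k}I_k^++12\sigma,\qquad i\le k<j.$$
Since $e^{-\rho}\le1/(e\rho)$, a product of $t$ consecutive factors $e^{-\rho_k}$ is at most $\min\{1,\ell e^{-t}\}$. The sum of these bounds over $t\ge0$ is at most $3+\log\ell$, and $\sigma(3+\log\ell)\le3\omega$. Therefore
$$I_j^+\le\min\{1,\ell e^{-(j-i)}\}\,I_i^++36\omega. \tag{4.9}$$

(ii) *The block contains at most one restart.* Suppose that $i_0$ and $k+1$ are successive restart indices in it. Recall that $H_{i_0}=0$.

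In case (A), $r_{i_0}-1=\tau$. Lemmas 2.1 and 4.2 then give $|H_k|\le3\tau+48\omega(k-i_0)$.

In case (B), let $i_0<j\le k$. We have $I_{i_0+1}^+\le12\sigma$, so (4.9) gives $H_j\le I_j^+\le48\omega$. If $I_j>0$, then $\rho_j\le\ell$ and (4.3) give $H_j\ge-48\omega\ell-30\omega$. If $I_j\le0$, then
$$H_j\ge I_j-30\omega\ge H_{j-1}-42\omega.$$

In both cases, therefore, $|H_k|\le C(\sigma+\omega\ell)\le C\ell^{-2}$. Moreover $G_k\le30b\ell^2$, whether $k$ is regular or $k=i_0$. By (2.1),
$$|g_{k+1}^Tg_k|\le\alpha_kG_k|H_k|+4\sigma G_k\le Cb.$$
For small $b$, this is less than $0.2\le0.2G_{k+1}$. So $k+1$ is not a restart index, a contradiction.

(iii) *A stretch without restarts makes $T_k$ too large.* By (ii), the block contains regular indices $i,\dots,i+2\ell$ with $i>k_0$. Let $j$ range over $i+\ell+1,\dots,i+2\ell$. By (4.9) and $|I_i|\le1$,
$$I_j^+\le\ell e^{-\ell}+36\omega\le C\ell^{-2}.$$
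This holds trivially in case (A). By (4.1) and (4.8), $\chi_j\le6\Delta_{j-1}I_j^+$, so $\sum_j\chi_j\le Cb\le1/2$ for small $b$. Since $\omega\ell\le1$, (4.2) gives $\prod_j\theta_j\ge e^{-12}/4$.

By (4.1), the last term of (4.4) is at least $3/(4G_k)$. Iterating (4.4) and applying the Cauchy–Schwarz inequality, we find
$$T_{i+2\ell}\ge c\sum_j\frac1{G_j}\ge\frac{c\,\ell^2}{\sum_jG_j}\ge\frac c{30b}.$$
For small $b$, this contradicts (4.8). □

The two bounds together give the main result.

**Theorem 4.5.** *Let $u>1$, $\kappa\ge2$ and $0<\epsilon\le1/2$.*

(a) *If $0<u\tau\le\omega_0$, then*
$$c\big(\sqrt\kappa+\kappa(u\tau)^{1/3}\big)\le\frac{K_u(\kappa,\tau,\epsilon)}{\log(1/\epsilon)}\le C\big(\sqrt\kappa+\kappa(u\tau)^{1/3}\big).$$

(b) *If $0<u\sigma\le\omega_0$ and $\epsilon\ge e^{-1/(20\sigma)}$, then*
$$c\big(\sqrt\kappa+\kappa(u\sigma)^{1/3}\big)\le\frac{K_u^W(\kappa,\sigma,\epsilon)}{\log(1/\epsilon)}\le C\Big(\sqrt\kappa+\kappa\big(u\sigma+\sigma\log\tfrac1\sigma\big)^{1/3}\Big).$$
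*The lower bound in (b) holds for all $0<\epsilon\le1/2$.*

*Proof.* The upper bounds follow from Theorem 4.4. Indeed, $\omega\le1/3+1/e<1$, and $\sqrt\sigma\le\omega^{1/3}$ when $u>1$. The lower bounds follow from Corollary 3.4. For (b), the choice $\tau_k\equiv\sigma$ satisfies the strong Wolfe conditions because $\delta<\sigma\le1/3$. □

## 5. Comparison with related methods

Theorem 4.4 includes $u=0$, which is the N method with Powell's restart. We can therefore isolate the effect of the penalty.

**Corollary 5.1.** *For $0<\tau\le1/2$ and $0<\epsilon\le1/2$,*
$$K_0(\kappa,\tau,\epsilon)\le C\big(\sqrt\kappa+\kappa\sqrt\tau\big)\log(1/\epsilon).$$
*In particular, for fixed $u>1$, $\tau=1/\kappa$ and $\kappa\to\infty$,*
$$K_0=O\big(\kappa^{1/2}\log(1/\epsilon)\big),\qquad K_u=\Theta\big(\kappa^{2/3}\log(1/\epsilon)\big).$$

*Proof.* Apply Theorem 4.4 in case (A) with $\omega=0$, and Theorem 4.5(a). □

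This is a worst-case separation for nearly exact steps. It does not contradict the experiments in [10], which use a general test collection and a loose line search.

**Remark 5.2.** In case (A) with $u>1$, Lemma 4.2 gives $g_k^Tg_{k-1}\le0$ and $m_k\le G_k$. Formula (1.4) then reduces to
$$\frac{\|g_k\|^2}{\|g_{k-1}\|^2+u|g_k^Td_{k-1}|}.$$
Hence Theorem 4.5(a) also holds for this member of the VFR family [17] with Powell's restart.

**Remark 5.3.** The loss comes from adding the penalty to $\|g_{k-1}\|^2$. Following the type of safeguard used by Jiang and Jian [13], replace the denominator of (1.4) by
$$\max\{\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1},\ u\,g_k^Td_{k-1}\},\qquad u>1.$$
For any objective and any line search, we then have $\beta_kg_k^Td_{k-1}\le G_k/u$ and $\beta_kd_{k-1}^Ty_{k-1}\le G_k$. These give both inequalities in (1.5), so the global convergence proof of [10] applies unchanged.

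On (1.1) with $\tau_k\equiv\tau\in(0,1/2]$ and $u\tau\le1$, we have $u\,g_k^Td_{k-1}=u\tau m_{k-1}\le G_{k-1}$. The modified method then coincides with the N method and satisfies the first bound of Corollary 5.1.

## 6. Conclusion

On strictly convex quadratics, with a constant relative overshoot $\tau$ and small $u\tau$, Algorithm NHC has worst-case complexity of exact order $(\sqrt\kappa+\kappa(u\tau)^{1/3})\log(1/\epsilon)$. In this range it retains the order of linear CG if and only if $u\tau=O(\kappa^{-3/2})$. Placing the penalty inside the maximum preserves the descent and convergence guarantees of [10] and replaces the cube-root term by $O(\kappa\sqrt\tau)$.

For arbitrary strong Wolfe steps, our bounds match up to constants when $u\ge\log(1/\sigma)$ and otherwise differ by at most a factor of order $\log^{1/3}(1/\sigma)$. We have not determined whether this factor, or the restriction $\epsilon\ge e^{-1/(20\sigma)}$ in that upper bound, is necessary.
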